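# Workflow Rediscovery: A Short Correctness Proof for the α-Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-algorithm builds a Petri net from a log of process executions. Van der Aalst, Weijters, and Măruşter showed that it recovers every sound structured workflow net without short loops from any complete log of that net. The difficult step is to tell a choice from a parallel split or join when one knows only which tasks can be adjacent. We give a short, self-contained proof of the full theorem. If every choice in such a net is resolved along a shortest path to the sink, what remains is acyclic and can still finish every case. Consequently, two tasks that are never adjacent cannot each make the other unavoidable. This one fact settles both splits and joins.

**Key words:** Process mining, α-algorithm, Workflow nets, Free-choice Petri nets.

## 1 Introduction

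A workflow log lists the tasks executed for each case, in order of execution. It does not show the conditions that connect these tasks. The α-algorithm of van der Aalst, Weijters, and Măruşter [1] infers the conditions, i.e., the places of a Petri net, from the pairs of tasks that occur next to each other. Its correctness theorem [1, Theorem 4.10] says that a complete log of a sound structured workflow net (SWF-net) without short loops is mapped to that very net, up to the names of places.

To see where the difficulty lies, consider a process with just two executions:

ABXCD and ACYBD.

Each of B and C can be directly followed by D, but B and C are never adjacent. The algorithm therefore treats them as alternatives and lets them share an input place of D. Yet both occur in every case. If D were a join that waits for both, the algorithm would be wrong. A correctness proof has to exclude such behavior, and its counterpart at splits, in nets with arbitrary choices and long loops.

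We do this with a single argument. In the example, C is unavoidable after AB, and B is unavoidable after AC. We say that B and C *force* each other. In a sound SWF-net, every case can be finished inside one fixed acyclic part of the net. If a task forces another that is never adjacent to it, then this part contains a path from the first to the second. It cannot contain paths in both directions.

Sections 2 and 3 give the definitions. Section 4 proves the theorem and compares the proof with the original one. The acyclic part comes from a classical free-choice construction, which is verified in Appendix A. No result from the literature is assumed. Sections 5 and 6 discuss earlier work and conclude.

## 2 Preliminaries

We work in the setting of [1].

### 2.1 Petri nets

**Definition 2.1. (P/T-nets)** A *P/T-net* N = (P, T, F) consists of disjoint finite sets of places P and transitions T, and a set of arcs F ⊆ (P × T) ∪ (T × P). For a node x, let •x = {y | (y, x) ∈ F} and x• = {y | (x, y) ∈ F}. A *marking* is a bag of places. A marking s *enables* t if s ≥ •t, and *firing* t then gives s − •t + t•. A sequence is enabled if its transitions can fire one after another.

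As in [1], nets have at least two nodes, and transitions are also called tasks. A *join* is a transition with more than one input place.

A net has *no short loops* if a• ∩ •b = ∅ or b• ∩ •a = ∅ for all a, b ∈ T. The case a = b says that no place is both an input and an output of the same transition.

### 2.2 Workflow nets

**Definition 2.2. (Workflow nets)** A *WF-net* is a P/T-net with places i and o such that •i = ∅, o• = ∅, and adding a transition from o to i makes the net strongly connected.

Thus i ≠ o, every node has a directed path to o, and every node other than i and o has both an input and an output node. Places other than i and o are called *inner*. "Reachable" and "firing sequence" refer to the initial marking [i]. A *completion* of a marking s is a sequence that is enabled in s and leads to [o].

**Definition 2.3. (Sound)** A WF-net is *sound* if:

1. no reachable marking has two tokens in one place (safeness),
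2. [o] is the only reachable marking that marks o,
3. every reachable marking has a completion, and
4. every transition occurs in some firing sequence.

**Definition 2.4. (SWF-net)** A place p is *implicit* if, for each t ∈ p•, every reachable marking that marks all of •t \ {p} also marks p. A WF-net is an *SWF-net* if no place other than o is implicit and

> **(J)** every input place p of a join t satisfies p• = {t} and |•p| = 1.

Condition (J) is equivalent to the first two requirements of [1, Definition 4.3]. The exception for o is tacit in [1]: having no output transitions, o is vacuously implicit in every WF-net.

## 3 The rediscovery problem

A *workflow log* is a set W ⊆ T\* of *traces*.

**Definition 3.1. (Ordering relations)** For a log W and a, b ∈ T, write

- a > b if a is directly followed by b in some trace of W,
- a → b if a > b but not b > a,
- a # b if neither a > b nor b > a.

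**Definition 3.2. (Complete workflow log)** A *log of* a sound WF-net N is a set of completions of [i]. Such a log is *complete* if every transition occurs in it and its relation > contains that of every log of N.

In a sound WF-net, every firing sequence extends to a completion of [i]. This gives the following property, which we use without further mention.

**Property 3.3.** For a complete log of a sound WF-net, a > b iff some reachable marking enables ab.

A mining algorithm *rediscovers* N if it maps every complete log of N to N, up to renaming of places.

## 4 Workflow mining

Throughout this section and Appendix A, **N = (P, T, F) is a sound SWF-net without short loops and W is a complete log of N**. Transitions denoted by different letters may be equal.

### 4.1 Causal relations coincide with connecting places

We begin with the facts that concern a single place.

**Theorem 4.1.** For all a, b ∈ T:

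1. a → b iff a• ∩ •b ≠ ∅.
2. If a and b share an input place or share an output place, then a # b. In particular, a # a.

*Proof.* (1) Suppose that a reachable marking s enables ab and that a• ∩ •b = ∅. Then s ≥ •a + •b. Firing b first gives a safe marking containing •a + b•. Hence

> (∗) if a > b and a• ∩ •b = ∅, then b > a and b• ∩ •a = ∅.

In particular, a → b implies a• ∩ •b ≠ ∅.

Conversely, let p ∈ a• ∩ •b. There are no short loops, so b• ∩ •a = ∅. Thus (∗), with a and b exchanged, excludes b > a. It remains to show a > b.

If •b = {p}, then b can directly follow any firing of a. Otherwise b is a join, so •p = {a} and p• = {b}. Since p is not implicit, some reachable marking marks all of •b \ {p} but not p. By (J), only b can remove these tokens. A completion therefore contains b, with an a before the first b. Directly after the first a, transition b is enabled.

(2) Suppose that a reachable marking enables ab. If p ∈ •a ∩ •b, then a takes the only token from p and does not return it, so b cannot follow. If p ∈ a• ∩ b•, then b does not consume from p, so p ends up with two tokens. Both cases are impossible, and ba is excluded symmetrically. □

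### 4.2 Tasks that are never adjacent cannot force each other

We must now decide when two causal relations stem from the same place. Let each place other than o select an output transition on a shortest path to o, and let E be the set of selected transitions. For u, v ∈ T, write

u ⇝ v iff v ∈ E and u• ∩ •v ≠ ∅,

and let ⇝⁺ be the transitive closure of ⇝.

**Property 4.2.** Every reachable marking has a completion in E\*, and ⇝ has no cycle.

*Proof.* Given in Appendix A. □

**Definition 4.3. (Forcing)** Transition a *forces* b if some firing sequence ending with a leads to a marking all of whose completions contain b.

**Theorem 4.4.** If a # b, then a and b cannot force each other.

*Proof.* Since ⇝ has no cycle, it suffices to show that a ⇝⁺ b whenever a # b and a forces b.

Choose a reachable marking s enabling a such that every completion of s′ = s − •a + a• contains b. Take a completion σ ∈ E\* of s′. Let D = {v | a ⇝⁺ v}, and let τ be σ with all members of D deleted.

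Every transition of τ lies in E \ D. So none of its input places is an output place of a or of a member of D. Dropping the tokens a• and the firings of D therefore never lowers the token count of a place from which τ consumes. Hence τ is enabled in s − •a.

If b ∉ D, then τ has a prefix τ′b. Firing this prefix from s leaves the tokens •a available, so s enables τ′ba. This gives b > a, contrary to a # b. Hence b ∈ D. □

For instance, the two traces in the introduction cannot be the entire behavior of N. We now apply Theorem 4.4 to joins and to splits.

**Theorem 4.5.** Let a, b, t ∈ T with a # b.

1. If p ∈ a• ∩ •t and q ∈ b• ∩ •t, then p = q.
2. If p ∈ t• ∩ •a and q ∈ t• ∩ •b, then p = q.

*Proof.* In each part we assume p ≠ q and show that a forces b. By symmetry b forces a, which contradicts Theorem 4.4.

(1) Here t is a join, so •p = {a}, •q = {b}, and p• = q• = {t}. Thus only a can raise the difference s(p) − s(q), and only b can lower it. The difference is zero in [i] and in [o]. It is positive in some reachable marking, because q is not implicit. A shortest firing sequence that makes it positive ends with a, and every completion from there contains b.

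(2) By part 1 and t # t, the set t• ∩ •a has only one element, so q ∉ •a. By Theorem 4.1, some firing sequence ends with ta. It leaves q marked. It does not leave b enabled, because a # b. Hence b is a join and q• = {b}. Every completion must fire b to empty q. □

### 4.3 Correctness of the mining algorithm

Pairs of sets are ordered componentwise: (A, B) ≤ (A′, B′) iff A ⊆ A′ and B ⊆ B′.

**Definition 4.6. (Mining algorithm α)** Let T_W be the set of tasks occurring in W. Let T_I and T_O be the sets of first and last tasks of its traces. Let X_W consist of the pairs (A, B) of nonempty subsets of T_W such that

a → b, a # a′, and b # b′ for all a, a′ ∈ A and b, b′ ∈ B.

Let Y_W be the set of maximal elements of X_W. The net α(W) has transitions T_W and the following places:

- a source place with output transitions T_I,
- a sink place with input transitions T_O,
- for each (A, B) ∈ Y_W, a place with input transitions A and output transitions B.

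Nonemptiness of A and B is tacit in [1, Definition 4.9], as the worked example there shows. Without it, even a net with one transition would acquire spurious places.

**Theorem 4.7.** If N is a sound SWF-net without short loops and W is a complete log of N, then α(W) = N up to renaming of places.

*Proof.* Completeness gives T_W = T. The first transition of a trace consumes the token in i, and i is never marked again. The last transition marks o, and nothing can fire once o is marked. Since every transition occurs in W, we get T_I = i• and T_O = •o.

For an inner place p, let π(p) = (•p, p•). By Theorem 4.1, π(p) ∈ X_W. We claim:

> Each (A, B) ∈ X_W satisfies (A, B) ≤ π(p) for exactly one inner place p.

For a ∈ A and b ∈ B, the set a• ∩ •b is nonempty by Theorem 4.1. By Theorem 4.5(1) and a # a, it has a single element p(a, b). For a′ ∈ A and b′ ∈ B, the two parts of Theorem 4.5 give

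p(a, b) = p(a′, b) = p(a′, b′).

So one place connects all of A to all of B, and no other place does. This proves the claim.

By the claim, every maximal pair equals some π(p). Conversely, let π(p) ≤ x with x ∈ X_W, and choose q with x ≤ π(q). Uniqueness, applied to the pair π(p), gives p = q and hence x = π(p). Uniqueness also shows that π is injective.

Thus π is a bijection from the inner places onto Y_W. By construction, the place of α(W) belonging to π(p) has the same arcs as p. □

### 4.4 Comparison with the original proof

The main simplification concerns Theorem 4.5, which does the work of [1, Theorem 4.8(3, 4)] and [1, Property 4.4].

For joins, the original proof observes that a could be delayed until it is adjacent to b, unless a path leads from a to b. In a net with loops, paths in both directions are no contradiction. That proof therefore goes on to follow tokens on the set of all elementary paths from a to b. It ends with an informal argument that the conflicts on these paths cannot be controlled.

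Splits are declared similar in [1]. However, the argument for joins starts from places with one producer and one consumer, and the output places of a split need not be of this kind.

We keep the idea of delaying a, but apply it inside E. There, paths in both directions are already a contradiction. The analysis of path sets and their conflicts disappears, and splits and joins each follow in one paragraph.

The remaining steps are also shorter. Observation (∗) replaces the separate token arguments in [1, Theorems 4.1 and 4.6]. One existence-and-uniqueness claim replaces the four maximality arguments in [1, Theorem 4.10]. The rest of our Theorem 4.1 follows the reasoning of [1, Theorems 4.5 and 4.8(1, 2)].

## 5 Related Work

The algorithm, the class of SWF-nets, and the rediscovery theorem are due to van der Aalst, Weijters, and Măruşter [1]. De Medeiros et al. [8] extend the algorithm to short loops.

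Badouel [3] gives a more precise description of the workflow nets that α reconstructs; see also [4]. Reducing reconstruction to covering and incomparability conditions on places, as in the proof of Theorem 4.7, belongs to that line of work, and we claim no novelty for it. The full texts of [3, 4] were not available to us, so our detailed comparison is with [1]. We know of no simpler earlier proof for SWF-nets.

Selecting one transition at each choice is called an *allocation* in free-choice theory, and goes back to Hack [6]. The set E and the termination argument in Appendix A adapt the pointing allocations of Desel and Esparza [5]. Jančar, Best, Devillers, and Ošťádal [7] use shortest-path allocations, together with the deletion of downstream transitions from a firing sequence, to reprove the coverability theorems. The acyclicity argument in Appendix A is the standard one that a marked trap stays marked. Van der Aalst [2] also rearranges firing sequences in place of structure theory, in his proof of lucency for free-choice nets with home clusters.

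What the present paper adds is the forcing argument of Theorem 4.4 and the reduction of both the split case and the join case to it.

## 6 Conclusion

We have proved from the definitions that the α-algorithm rediscovers every sound SWF-net without short loops from any complete log. If the algorithm merged two distinct places, two tasks that are never adjacent would force each other. This cannot happen, because all cases can be finished within one acyclic part of the net.

## A Proof of Property 4.2

**Property 4.2.** Every reachable marking has a completion in E\*, and ⇝ has no cycle.

*Proof.* Let d(x) be the length of a shortest directed path from x to o. Let e(p) ∈ p• be the transition selected by p ≠ o, so that d(e(p)) < d(p). Condition (J) has two consequences.

(a) *The only member of E that consumes from p is e(p).* If e(q) ∈ p• with q ≠ p, then e(q) is a join. So p• = {e(q)} and e(q) = e(p).

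(b) *A marking that enables a transition t enables a member of E.* Take p ∈ •t. Either •e(p) = {p}, or e(p) is a join and hence equals t. In both cases e(p) is enabled.

From a reachable marking, fire members of E for as long as possible. Suppose this never stops. Among the transitions that fire infinitely often, take t with d(t) minimal, and take p ∈ t• with d(p) < d(t). By safeness, tokens are consumed from p infinitely often. So p ≠ o, and by (a) the transition e(p) fires infinitely often. This contradicts the choice of t. Hence the sequence stops, and by (b) its last marking enables nothing. That marking has a completion, so it is [o].

Now suppose that t₀ ⇝ t₁ ⇝ … ⇝ tₖ = t₀ with k ≥ 1. Choose pⱼ ∈ tⱼ• ∩ •tⱼ₊₁ for 0 ≤ j < k, and let Q be the set of these places. Then o ∉ Q. By (a), a member of E that takes a token from Q is one of the tⱼ, so it also puts a token into Q. Since t₀ can fire, some reachable marking has a token in Q. Along a completion in E\* of this marking, Q always holds a token. This is impossible, because the completion ends in [o]. □
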